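# GLOBAL APPROXIMATE NEWTON METHODS WITHOUT CONTINUITY OF THE JACOBIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the global convergence theorem of Bank and Rose for $g(u)=0$ to locally Lipschitz maps whose generalized Jacobians are nonsingular on a bounded initial level set. Neither continuity of the Jacobian nor semismoothness is assumed. The method is deterministic, works in any norm, and converges linearly, with a cost bound in which the dimension does not appear. At a strongly semismooth root, with sufficiently accurate linear solves, it converges quadratically. The cost is exponential in a ratio $\vartheta$ which measures the local oscillation of the Jacobian, and we prove that in high dimension no deterministic method avoids this. In the Euclidean norm, when the problem constants are known, a randomized inner iteration has expected cost polynomial in $\vartheta$.

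**AMS subject classifications.** 65H10, 49J52, 65Y20

**1. Introduction.** Consider a system of $n$ equations in $n$ unknowns,

$$g(u)=0. \tag{1.1}$$

An approximate Newton method selects a matrix $M_k$ at the iterate $u_k$, finds $x_k$ with

$$\|M_kx_k+g_k\|\le\alpha_k\|g_k\|,\qquad g_k\equiv g(u_k), \tag{1.2}$$

and moves to

$$u_k+t_kx_k,\qquad t_k=\frac1{1+\mathcal K\|g_k\|}. \tag{1.3}$$

Bank and Rose [1] proved that such a method converges from any $u_0$ when $g$ is a homeomorphism with a nonsingular, locally Lipschitz Jacobian, the steps $x_k$ are close enough to Newton steps, and $\mathcal K$ is large enough. They also obtained quadratic convergence. Their argument needs $g'$ to be almost constant over a short step, and it extends to continuous Jacobians. If $g'$ is discontinuous, shortening the step need not improve the linear model.

Here we remove the continuity requirement. We assume that $g$ is locally Lipschitz and that its generalized Jacobians, in the sense of Clarke, are nonsingular on a bounded level set. This is the nonsingularity hypothesis of Clarke's inverse function theorem [3]; see [16] for its global form. We retain (1.2)-(1.3), and call an inner iteration whenever (1.3) fails to reduce the residual sufficiently.

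Three constants govern the cost. On balls of radius $\delta$, convex combinations of the Jacobians and of $M_k$ have inverses bounded by $1/\mu$, and they differ from $M_k$ by at most $\vartheta\mu$, where $\vartheta\ge1$. For $0<\epsilon<\|g_0\|$ put

$$H=\frac{\|g_0\|}{\mu\delta},\qquad \ell=\ln\frac{\|g_0\|}{\epsilon}. \tag{1.4}$$

With parameters chosen from these constants, we prove the following about the number of evaluations needed to reach $\|g(u)\|\le\epsilon$.

- In any norm, $O(2^{5\vartheta}(1+H+\ell))$ evaluations suffice for a deterministic method (Theorem 2.4).
- In the Euclidean norm, $O(\vartheta^2(1+H)+\vartheta^4\ell)$ evaluations suffice in expectation for a randomized method (Theorem 3.2).
- For $\vartheta\ge10$, any deterministic bound valid in all dimensions is at least $\frac18e^{\vartheta/13}\ell$. This holds even for $C^\infty$ diffeomorphisms of Euclidean space with $\delta=\infty$ (Theorem 5.2).

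Thus, for $\delta=\infty$, large $\vartheta$ and $\ell\ge1$, the dimension-independent deterministic complexity is $2^{\Theta(\vartheta)}\ell$, and randomization reduces it exponentially.

For smooth maps, the theory of [1] was developed further by Eisenstat and Walker [6]. If $g'$ has Lipschitz constant $L$ and inverse bounded by $1/\sigma$, the global phase can be completed in $O(1+L\|g_0\|/\sigma^2)$ steps; see Nesterov [14], Polyak and Tremba [15], and Yudin and Gasnikov [20]. This order is recovered from our bounds at $\vartheta=1$, and our bounds can remain fixed as $L\to\infty$ (Section 4).

For Lipschitz maps, Kummer [12] showed that Newton's method can cycle even when the generalized Jacobians are nonsingular. The usual local theory therefore assumes semismoothness (Qi and Sun [17]). Globalizations such as those of Han, Pang and Rangaraj [10] and Ralph [18] require suitable local models of $g$.

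One can instead minimize $\|g\|$ by a general nonsmooth method. Gradient sampling [2] uses more than $n$ gradients per step. The methods of Zhang et al. [21] and Davis et al. [4], which implement an idea of Goldstein [8], are randomized and independent of the dimension. Our randomized inner iteration is adapted from theirs. The added ingredient is a Newton metric, which replaces the Lipschitz constant of $g$ by the oscillation of its Jacobian. For general Lipschitz minimization, Jordan et al. [11] proved that no deterministic method has such a dimension-independent guarantee. Theorem 2.4 shows that equations satisfying Clarke's condition do admit one. We know of no earlier deterministic result of this kind.

The deterministic analysis rests on the maps

$$x\mapsto(1-s)M_kx+s\{g(u_k+x)-g_k\},\qquad 0\le s\le1. \tag{1.5}$$

A solver for one value of $s$ yields a solver for a slightly larger value. This is the classical method of continuity, which Gaponenko [7] turned into a nested iteration for monotone equations of the second kind. We show that two passes per level suffice at every depth, as in a multigrid W-cycle [9], and that the whole computation stays in a ball whose radius does not grow with the depth.

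Section 2 gives the assumptions and the deterministic analysis. Section 3 gives an algorithm which finds its own parameters, and then the randomized iteration. Section 4 contains examples, and Section 5 the lower bound.

**2. Inner Cycles and Convergence.** Fix any norm on $\mathbb R^n$, with the induced matrix norm, and let

$$S_0=\{u\mid\|g(u)\|\le\|g_0\|\}.$$

*Assumption B1:* $g:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz.

The generalized Jacobian $\partial g(u)$ is the convex hull of all limits of $g'(v)$ as $v\to u$ through points of differentiability. It is nonempty and compact, and it is upper semicontinuous in $u$ ([3], Proposition 2.6.2). For $0<\delta\le\infty$, let $\partial_\delta g(u)$ be the convex hull of the sets $\partial g(v)$ with $\|v-u\|\le\delta$. The mean value theorem ([3], Proposition 2.6.5) gives, for $v,w$ within $\delta$ of $u$,

$$g(v)-g(w)=A(v-w)\quad\text{for some }A\in\partial_\delta g(u). \tag{2.1}$$

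Let a matrix $M(u)$ be available at each $u\in S_0$. Put $M_k=M(u_k)$ and

$$\mathcal J(u)=\operatorname{conv}\big(\{M(u)\}\cup\partial_\delta g(u)\big).$$

*Assumption B2:* There are $\mu>0$, $0<\delta\le\infty$ and $\vartheta\ge1$ such that, for $u\in S_0$, every $A\in\mathcal J(u)$ is nonsingular and

$$\|A^{-1}\|\le1/\mu,\qquad\|A-M(u)\|\le\vartheta\mu. \tag{2.2}$$

No upper bound is imposed on $\vartheta$. For this reason B2 follows from nonsingularity alone.

**Proposition 2.1.** *Assume B1. Suppose that $S_0$ is bounded and that, for each $u\in S_0$, all matrices in $\partial g(u)$ are nonsingular and $M(u)\in\partial g(u)$. Then B2 holds.*

*Proof.* Here $\mathcal J(u)=\partial_\delta g(u)$. Suppose no $\mu,\delta$ give the first bound in (2.2). Then there are $v_j\in S_0$, $A_j\in\partial_{1/j}g(v_j)$ and unit vectors $e_j$ with $A_je_j\to0$. These sequences are bounded, so along a subsequence they converge to some $v\in S_0$, $A$ and $e$, with $Ae=0$.

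By upper semicontinuity, every convex neighborhood of $\partial g(v)$ contains $\partial_{1/j}g(v_j)$ for large $j$ in this subsequence. Hence $A\in\partial g(v)$, a contradiction.

The second bound holds with $\vartheta=\max(1,2\Lambda/\mu)$, where $\Lambda$ is a Lipschitz constant of $g$ on an open ball containing all points within $\delta$ of $S_0$. □

We now construct the inner iteration. Fix $u\in S_0$, $M=M(u)$ and an integer $N\ge1$, and define

$$E(x)=g(u+x)-g(u)-Mx,\qquad F_j(x)=Mx+\frac jNE(x),\quad0\le j\le N.$$

These are the maps (1.5) at $s=j/N$. By (2.1)-(2.2), for $\|x\|,\|x'\|\le\delta$,

$$\|F_j(x)-F_j(x')\|\ge\mu\|x-x'\|, \tag{2.3}$$

$$\|E(x)-E(x')\|\le\vartheta\mu\|x-x'\|. \tag{2.4}$$

The *cycle* $C_j(x,y)$ improves an approximate solution $x$ of $F_j(x)=y$. At level zero it returns any $x'$ with

$$\|Mx'-y\|\le\tfrac14\|Mx-y\|.$$

At level $j+1$ it returns $x''$, where

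$$x'=C_j\big(x,\;y-E(x)/N\big),\qquad x''=C_j\big(x',\;y-E(x')/N\big). \tag{2.5}$$

The map $E$ is needed only at the initial point and at the points returned by $C_0$. Since $E(0)=0$, the call $C_N(0,y)$ costs $2^N$ approximate solves with the single matrix $M$ and $2^N$ evaluations of $g$, counting one at the final point.

**Proposition 2.2.** *Assume B1-B2 and $N\ge5\vartheta$. Let $0\le j\le N$ and $r=\|F_j(x)-y\|$, and suppose*

$$\|x\|+\frac{5r}{2\mu}\le\delta. \tag{2.6}$$

*Then every point produced during the call $C_j(x,y)$ lies within $5r/(2\mu)$ of $x$, and*

$$\|F_j(C_j(x,y))-y\|\le r/4.$$

*Proof.* For $j=0$ the residual bound holds by definition, and $\mu\|x'-x\|\le\|M(x'-x)\|\le5r/4$.

Assume the result at level $j$, and let $r=\|F_{j+1}(x)-y\|$ satisfy (2.6). With $y'=y-E(x)/N$ we have

$$F_j(x)-y'=F_{j+1}(x)-y.$$

The induction hypothesis therefore applies to the first call in (2.5). It gives $\|x'\|\le\delta$ and $\|F_j(x')-y'\|\le r/4$. By (2.3),

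$$\|x'-x\|\le\frac{5r}{4\mu}. \tag{2.7}$$

Next,

$$F_{j+1}(x')-y=\{F_j(x')-y'\}+\frac{E(x')-E(x)}N.$$

By (2.4) and (2.7), the norm $r'$ of this vector satisfies

$$r'\le\frac r4+\frac{5\vartheta}{4N}\,r\le\frac r2. \tag{2.8}$$

Inequalities (2.7)-(2.8) give

$$\|x'-x\|+\frac{5r'}{2\mu}\le\frac{5r}{2\mu}.$$

Hence (2.6) holds for the second call, and all its points lie within $5r/(2\mu)$ of $x$. Repeating the derivation of (2.8) from $x'$ yields $\|F_{j+1}(x'')-y\|\le r'/2\le r/4$. □

We turn to the outer iteration, which stops if $g_k=0$. Fix $\mathcal K\ge0$ and $\eta\in(0,1/2]$, and require $\alpha_k\le1/4$ in (1.2). A point $v$ is *acceptable* if it passes the decrease test of [1],

$$\|g(v)\|\le(1-\eta t_k)\|g_k\|. \tag{2.9}$$

If the Newton point (1.3) is acceptable, it becomes $u_{k+1}$. Otherwise an inner iteration must supply an acceptable $u_{k+1}$. In either case the iterates remain in $S_0$.

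**Proposition 2.3.** *Assume B1-B2, and let $\{u_k\}$ be generated in this way. Suppose either that $\|u_{k+1}-u_k\|=O(\|g_k\|)$ or that $g$ is a homeomorphism. Then*

*(i) $\|g_k\|\le\epsilon$ whenever $k\ge(\mathcal K\|g_0\|+\ell)/\eta$;*

*(ii) $\{u_k\}$ converges R-linearly to a root $u^*\in S_0$;*

*(iii) if $\alpha_k\to0$ and*

$$\beta_k\equiv\frac{\|g_k-M_k(u_k-u^*)\|}{\|u_k-u^*\|}\to0,$$

*then the Newton point is accepted for all large $k$ and convergence is Q-superlinear. It has Q-order $1+p$ if $\alpha_k+\beta_k=O(\|g_k\|^p)$, $p\in(0,1]$.*

*Proof.* Let $\Phi(r)=\mathcal Kr+\ln r$. By (2.9) and $\ln(1-s)\le-s$,

$$\Phi(\|g_{k+1}\|)\le\Phi(\|g_k\|)-\eta t_k(\mathcal K\|g_k\|+1)=\Phi(\|g_k\|)-\eta.$$

Thus $\ln\|g_k\|\le\mathcal K\|g_0\|+\ln\|g_0\|-k\eta$, which proves (i).

Since $t_k\ge t_0$, we have $\|g_k\|\le(1-\eta t_0)^k\|g_0\|$. Under the first hypothesis $\{u_k\}$ is a Cauchy sequence, and under the second $u_k=g^{-1}(g_k)\to g^{-1}(0)$. The limit $u^*$ is a root. By (2.1)-(2.2) at $u^*$ and by B1, there is a $\Lambda$ such that

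$$\mu\|u-u^*\|\le\|g(u)\|\le\Lambda\|u-u^*\| \tag{2.10}$$

near $u^*$. This proves (ii).

For (iii), write

$$M_k(u_k+t_kx_k-u^*)=\{M_k(u_k-u^*)-g_k\}+(1-t_k)g_k+t_k(M_kx_k+g_k).$$

Since $1-t_k\le\mathcal K\|g_k\|$, for large $k$

$$\mu\|u_k+t_kx_k-u^*\|\le\{\beta_k+\Lambda\mathcal K\|g_k\|+\Lambda\alpha_k\}\|u_k-u^*\|. \tag{2.11}$$

By (2.10), the residual at the Newton point is then $o(\|g_k\|)$, so this point passes (2.9). Both rates follow from (2.10)-(2.11). □

Combining the two propositions gives our main result.

**Theorem 2.4.** *Assume B1-B2. Let $\eta=1/2$, $N\ge5\vartheta$ and $\mathcal K\ge5/(2\mu\delta)$. When the Newton point is not acceptable, set*

$$u_{k+1}=u_k+C_N(0,-t_kg_k), \tag{2.12}$$

*where the cycle is formed at $u=u_k$. Then (2.12) is acceptable, and conclusions (i)-(iii) of Proposition 2.3 hold. For the least allowed $N$ and $\mathcal K$, the residual $\epsilon$ is reached after at most*

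$$\big(2^{\lceil5\vartheta\rceil}+1\big)\lceil5H+2\ell\rceil$$

*evaluations of $g$ beyond $g_0$, and as many approximate linear solves. One matrix is used per outer step.*

*Proof.* The initial residual of the cycle is $r=t_k\|g_k\|\le2\mu\delta/5$, so (2.6) holds. Since $F_N(x)=g(u_k+x)-g_k$, Proposition 2.2 gives

$$\|g_{k+1}-(1-t_k)g_k\|\le\tfrac14t_k\|g_k\|.$$

Hence $\|g_{k+1}\|\le(1-\frac34t_k)\|g_k\|$, which implies (2.9). Both kinds of step have length at most $5\|g_k\|/(2\mu)$, so Proposition 2.3 applies. The count follows from its part (i). □

When $M_k\in\partial g(u_k)$, semismoothness of $g$ at $u^*$ implies $\beta_k\to0$. Strong semismoothness implies $\beta_k=O(\|u_k-u^*\|)$, and it holds in particular if $g'$ is Lipschitz near $u^*$ [17]. We obtain the following extension of Theorem 2.3 of [1].

**Theorem 2.5.** *Let $g$ be a locally Lipschitz homeomorphism of $\mathbb R^n$ and let $u_0$ be arbitrary. Suppose all matrices in $\partial g(u)$, $u\in S_0$, are nonsingular, and take $M(u)\in\partial g(u)$. For all sufficiently large $N$ and $\mathcal K$, the iteration of Theorem 2.4 converges R-linearly to the root, with at most $2^N+1$ evaluations of $g$ per step. Convergence is Q-superlinear if $g$ is semismooth at the root and $\alpha_k\to0$. It is Q-quadratic if $g$ is strongly semismooth there and $\alpha_k=O(\|g_k\|)$.*

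*Proof.* The set $S_0$ is the image of a closed ball under $g^{-1}$, so it is compact. Apply Proposition 2.1, Theorem 2.4 and (2.10). □

The homeomorphism property is used only to bound $S_0$. Two further remarks indicate the scope of the argument.

*Remark R1:* Quadratic outer convergence is available without semismoothness if the number of inner iterations may grow, as it does in Section 4.1 of [1]. Omit the Newton point and apply $C_N(\cdot,-t_kg_k)$ repeatedly, $m_k$ times. By (2.3), each repetition after the first starts with $\|x\|\le5t_k\|g_k\|/(4\mu)$ and with residual at most $t_k\|g_k\|/4$, so (2.6) persists. If $4^{-m_k}\le\|g_k\|$, then $\|g_{k+1}\|\le(\mathcal K+1)\|g_k\|^2$.

*Remark R2:* The proof of Theorem 2.4 uses B2 only through (2.3)-(2.4). It therefore applies to locally Lipschitz maps between Banach spaces, provided each $M(u)$ is an isomorphism and these two inequalities hold at each $u\in S_0$. No derivative need exist.

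**3. Algorithms.** The parameters of Theorem 2.5 can be found during the computation, because failure of (2.9) after a cycle shows that $N$ or $\mathcal K$ is too small.

**Algorithm Nested**

(1) input $u_0$; set $\eta\leftarrow1/2$, $\mathcal K\leftarrow1/\|g_0\|$, $N\leftarrow1$, $k\leftarrow0$

(2) form $M_k$; compute $x_k$ from (1.2) with $\alpha_k\le1/4$

(3) $t_k\leftarrow(1+\mathcal K\|g_k\|)^{-1}$; $v\leftarrow u_k+t_kx_k$

(4) if $v$ fails (2.9), then $v\leftarrow u_k+C_N(0,-t_kg_k)$

(5) if $v$ fails (2.9), then {$\mathcal K\leftarrow2\mathcal K$; $N\leftarrow N+1$; go to (3)}

(6) $u_{k+1}\leftarrow v$; $k\leftarrow k+1$

(7) if $\|g_k\|$ is small enough, then return; else go to (2)

**Theorem 3.1.** *Under the hypotheses of Theorem 2.5, Algorithm Nested changes its parameters only finitely often, and its iterates converge at the rates stated there.*

*Proof.* After $\lceil\max\{5\vartheta,\log_2(1+3H)\}\rceil$ changes the conditions of Theorem 2.4 hold, and no further change can occur. Apply Proposition 2.3 from the last change onward, using the fact that $g$ is a homeomorphism. □

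The cycle is expensive when $\vartheta$ is large. For the rest of this section the norm is Euclidean and the constants of B2 are known. We replace the cycle by an iteration which averages randomly sampled Jacobians. Set

$$\nu=\frac1{3\vartheta},\qquad\eta=\frac{\nu^2}{64},\qquad\mathcal K=\frac1{12\vartheta^2\mu\delta}. \tag{3.1}$$

At $u_k$, choose $P$ with

$$P^T(M_k^TM_k+\vartheta^2\mu^2I)P=I,$$

for example the inverse of a Cholesky factor. Let

$$G(z)=g(u_k+Pz),\qquad\lambda=g_k/\|g_k\|,\qquad\rho=\nu t_k\|g_k\|/8.$$

**Algorithm Sample**

(1) $w\leftarrow(M_kP)^T\lambda$

(2) $e\leftarrow w/\|w\|$; $v\leftarrow u_k-\rho Pe$

(3) if $v$ passes (2.9), then return $v$

(4) draw $\tau\in[0,1]$ and $\zeta\in\{\|\zeta\|\le\nu\rho/12\}$ uniformly and independently

(5) $w\leftarrow w+G'(\zeta-\tau\rho e)^T\lambda$; go to (2)

By Rademacher's theorem, the derivative in line (5) exists with probability one. Each pass costs one evaluation of $g$ and at most one product of a transposed Jacobian with $\lambda$.

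**Theorem 3.2.** *Assume B1-B2 in the Euclidean norm. Use the parameters (3.1), and call Sample whenever the Newton point is not acceptable. Then each call makes at most $144\vartheta^2$ passes in expectation, conditionally on the past. With probability one, conclusions (i)-(iii) of Proposition 2.3 hold, and the residual $\epsilon$ is reached within $\lceil48H+576\vartheta^2\ell\rceil$ outer steps.*

*Proof.* Let $A\in\mathcal J(u_k)$ and $x=Pz$, so that $\|z\|^2=\|M_kx\|^2+\vartheta^2\mu^2\|x\|^2$. By (2.2),

$$\|Ax\|\le\|M_kx\|+\vartheta\mu\|x\|,\qquad\|M_kx\|\le(1+\vartheta)\|Ax\|,\qquad\mu\|x\|\le\|Ax\|.$$

Since $(1+\vartheta)^2+\vartheta^2\le9\vartheta^2$, it follows that

$$\nu\|z\|\le\|APz\|\le\sqrt2\,\|z\|. \tag{3.2}$$

The same bounds hold for $(AP)^T$, since $AP$ is square.

By (3.1), $\rho\le\vartheta\mu\delta/2$. Also $\|P\|\le1/(\vartheta\mu)$, so $\|Pz\|\le\delta$ when $\|z\|\le2\rho$. All arguments of $G$ used in Sample lie in this ball, and there $G$ is $\sqrt2$-Lipschitz by (2.1) and (3.2).

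Let $w_j$ be the vector used on pass $j$. Then $w_j=j(AP)^T\lambda$, where $A$ is an average of $j$ matrices of the convex set $\mathcal J(u_k)$. Therefore

$$\|w_j\|\ge j\nu. \tag{3.3}$$

Suppose pass $j$ fails, and put $\Delta=G(-\rho e)-G(0)$. We have $\|\Delta\|^2\le2\rho^2$ and $\eta t_k\|g_k\|=\nu\rho/8$, so

$$\|g_k\|-\frac{\nu\rho}8<\|g_k+\Delta\|\le\|g_k\|+\lambda^T\Delta+\frac{\|\Delta\|^2}{2\|g_k\|}\le\|g_k\|+\lambda^T\Delta+\frac{\nu\rho}8.$$

Hence $-\lambda^T\Delta\le\nu\rho/4$.

By Fubini's theorem, for almost every $\zeta$ the map $G$ is differentiable at almost every point of the segment from $\zeta$ to $\zeta-\rho e$. For such $\zeta$,

$$\int_0^1\lambda^TG'(\zeta-\tau\rho e)e\,d\tau=\frac{\lambda^T\{G(\zeta)-G(\zeta-\rho e)\}}\rho\le\frac\nu4+\frac{2\sqrt2\,\|\zeta\|}\rho\le\frac\nu2.$$

The increment $a=w_{j+1}-w_j$ therefore satisfies $\mathbb E\,a^Tw_j\le\nu\|w_j\|/2$, conditionally on the past. It also satisfies $\|a\|^2\le2$.

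Let $B=4/\nu$ and $\Psi(w)=(B^2+\|w\|^2)^{1/2}$. Concavity of the square root gives

$$\Psi(w+a)\le\Psi(w)+\frac{a^Tw+\|a\|^2/2}{\Psi(w)}.$$

Each failed pass thus increases $\Psi$ by at most $\nu/2+1/B=3\nu/4$ in conditional expectation. The same inequality at $w=0$ gives $\Psi(w_1)\le B+3\nu/4$.

Let $T$ be the number of passes and $T_m=\min(T,m)$. By (3.3),

$$\nu\,\mathbb ET_m\le\mathbb E\Psi(w_{T_m})\le B+\tfrac34\nu\,\mathbb ET_m.$$

Letting $m\to\infty$ gives $\mathbb ET\le16/\nu^2=144\vartheta^2$.

All calls therefore terminate with probability one. The steps have length $O(\|g_k\|)$, so Proposition 2.3 applies. Finally, $(\mathcal K\|g_0\|+\ell)/\eta=48H+576\vartheta^2\ell$. □

**4. Applications.** We evaluate the constants for some classes of equations, and then consider a different choice of Newton point.

**4.1. Smooth Maps and Inaccurate Jacobians.** Suppose $g'$ has Lipschitz constant $L>0$ on $\mathbb R^n$ and $\|g'(u)^{-1}\|\le1/\sigma$ on $S_0$. With $M=g'$, Assumption B2 holds for

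$$\mu=\sigma/2,\qquad\delta=\sigma/(2L),\qquad\vartheta=1.$$

Then $H=4L\|g_0\|/\sigma^2$, which is the order of the global phase in [14, 15, 20].

Assumption B2 also permits very inaccurate matrices. Let $g$ be $C^1$, let $S_0$ be bounded, and let $M(u)$ be continuous and nonsingular on $S_0$. Then B2 holds, for some constants, exactly when

$$g'(u)M(u)^{-1}\ \text{ has no eigenvalue in }(-\infty,0],\qquad u\in S_0. \tag{4.1}$$

Indeed, (4.1) says that the segment from $M(u)$ to $g'(u)$ contains no singular matrix. Compactness bounds the inverses on these segments, and uniform continuity of $g'$ near $S_0$ supplies $\delta$.

Condition (4.1) allows eigenvalues with negative real part. For example, let $M=I$ and let $g$ be a rotation of the plane through an angle strictly between $\pi/2$ and $\pi$. Every step $u-tM^{-1}g(u)$ with $t>0$ and $u\ne0$ increases the Euclidean residual, so no choice of positive damping parameters converges. Theorem 2.4 nevertheless applies.

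**4.2. Diagonal Nonlinearities.** Let

$$g(u)=Au-\phi(u)-b,\qquad\phi(u)=(\phi_1(u_1),\dots,\phi_n(u_n))^T,$$

where each $\phi_i$ is 1-Lipschitz. Suppose $A-D$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$. For $\phi_i(s)=|s|$ this is the interval regularity condition studied by Rohn [19].

In any $\ell_p$ norm, B2 holds with

$$M=A,\qquad\delta=\infty,\qquad\mu^{-1}=\max_D\|(A-D)^{-1}\|,\qquad\vartheta=\max(1,\mu^{-1}).$$

Here $H=0$, and the deterministic method needs only one factorization of $A$. Its cost bound is the same for all such $\phi$, however many corners they have and however large their second derivatives are.

**4.3. Difference Jacobians.** Under the hypotheses of Theorem 2.5, suppose $g$ is differentiable at $u^*$ but not necessarily semismooth. Compute the Newton point from the forward difference matrix $\tilde M_k$ with increment $\|g_k\|$, skipping it if $\tilde M_k$ is singular. Keep $M_k$ in the cycle. Parts (i)-(ii) of Proposition 2.3 are unaffected.

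Since $g(u)=g'(u^*)(u-u^*)+o(\|u-u^*\|)$, inequality (2.10) gives $\tilde M_k\to g'(u^*)$, which is nonsingular. The argument for (2.11), with $\tilde M_k$ in place of $M_k$ and $\mu/2$ in place of $\mu$, proves superlinear convergence when $\alpha_k\to0$. The extra cost is $n$ evaluations per step.

A locally Lipschitz map of $\mathbb R^n$ sends its points of nondifferentiability to a null set. Hence, if $g$ is a locally Lipschitz homeomorphism whose generalized Jacobians are everywhere nonsingular, this variant solves $g(u)=y$ superlinearly for almost every $y$, from every $u_0$.

**5. A Lower Bound.** We show that the exponential factor in Theorem 2.4 is unavoidable for deterministic methods. The construction combines three known devices:

- the relation between Krylov iterations and polynomials on the spectrum [5];
- Nemirovsky's adaptive rotation of a matrix [13];
- alteration of a map near the evaluation points, as in [11].

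The point requiring care is that every convex combination of Jacobians must have a bounded inverse. We achieve this by placing the spectrum on the walls of a narrow channel around the negative real axis.

For $0<a\le1$, let $\mathcal R$ be the complex rectangle $-1\le\operatorname{Re}z\le a$, $|\operatorname{Im}z|\le a$. Let $U$ be the union of its upper, lower and right sides.

**Proposition 5.1.** *Let $\gamma=4e^{-\pi/(4a)}$. Every complex polynomial $p$ of degree at most $d$ satisfies*

$$|p(0)|\le e^{d\gamma}\max_U|p|.$$

*Proof.* Assume $\max_U|p|=1$. We use Bernstein's growth inequality: a polynomial of degree at most $d$ which is bounded by one on $[-1,1]$ is bounded by $(|\xi|+\sqrt{|\xi|^2+1})^d$ at any $\xi\in\mathbb C$.

The substitution $\xi=2(z-ia)+1$ takes part of the upper side of $\mathcal R$ onto $[-1,1]$. On the left side it gives $|\xi|\le\sqrt{17}$. Hence $|p|\le9^d$ on the left side.

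Define

$$f(z)=p(z)\exp\big(-d\gamma\,e^{-\pi z/(4a)}\big).$$

On $\mathcal R$ we have $\operatorname{Re}e^{-\pi z/(4a)}\ge e^{-\pi\operatorname{Re}z/(4a)}/\sqrt2>0$. Thus $|f|\le1$ on $U$, and $|f|\le(9e^{-2\sqrt2})^d\le1$ on the left side. The maximum principle gives $|f(0)|\le1$, which is the claim. □

By a *deterministic method* we mean any rule which starts at $v_0=0$ and selects $v_{j+1}$ from the values of $g$ and $g'$ at $v_0,\dots,v_j$. The rule may know all the constants in B2, and its output is counted among the $v_j$.

**Theorem 5.2.** *Let $\vartheta\ge10$, $k\ge1$ and $n=8k+6$, and use the Euclidean norm. For every deterministic method there is a $C^\infty$ diffeomorphism $g$ of $\mathbb R^n$, with Lipschitz Jacobian and $\|g(0)\|=1$, such that*

*(i) B2 holds with this $\vartheta$, $M=g'$, $\mu=5/(2\vartheta)$ and $\delta=\infty$;*

*(ii) $\|g(v_j)\|\ge\exp(-8k\,e^{-\vartheta/13})$ for $0\le j\le k$.*

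*Consequently, a deterministic evaluation bound which guarantees residual $\epsilon$ for this class in all dimensions is at least $\frac18e^{\vartheta/13}\ell$.*

*Proof.* Put $a=10/\vartheta$, so that $\mu=a/4$.

*The matrix.* The complex polynomials of degree at most $2k$ form a space of real dimension $4k+2$. Give it the maximum norm on $U$. The dual unit ball is the convex hull of the compact set of functionals $p\mapsto c\,p(z)$ with $|c|=1$ and $z\in U$. By Proposition 5.1 and Carathéodory's theorem, there are $z_i\in U$ and $c_i\in\mathbb C$ such that, on this space,

$$p(0)=\sum_{i=1}^{4k+3}c_i\,p(z_i),\qquad c\equiv\sum_i|c_i|\le e^{2k\gamma}.$$

Identify $\mathbb C^{4k+3}$ with $\mathbb R^n$. Let $Q=\operatorname{diag}(z_i)$, and let $b$ be the unit vector with entries $(|c_i|/c)^{1/2}$. The Cauchy-Schwarz inequality gives $|p(0)|\le c\|p(Q)b\|$. In particular, for real polynomials,

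$$\|p(Q)b\|\ge e^{-2k\gamma}\quad\text{if }\deg p\le2k,\ p(0)=1. \tag{5.1}$$

For $z\in U$ we have $|z-1|\le\sqrt5$. We also have $|1-s+sz|\ge a/3$ for $0\le s\le1$. On the right side, the real part of $1-s+sz$ is at least $a$. On the other two sides, its real part is at least $1/3$ if $s\le1/3$, and its imaginary part has modulus at least $a/3$ otherwise. Hence

$$\|Q-I\|\le\sqrt5,\qquad\|((1-s)I+sQ)^{-1}\|\le3/a. \tag{5.2}$$

Both (5.1) and (5.2) are preserved by orthogonal similarities which fix $b$.

*The rotations.* Let $K_m(Q)$ be the real span of $b,Qb,\dots,Q^{m-1}b$, with $K_0=\{0\}$. These spaces increase strictly for $0\le m\le2k$. Otherwise some $K_m$ with $1\le m<2k$ would be invariant under the nonsingular matrix $Q$. Then $b\in QK_m$, contrary to (5.1).

Supply the method with the value $Qv_i-b$ and the Jacobian $I$ at each $v_i$. We claim that, after an orthogonal similarity fixing $b$, we have $v_0,\dots,v_j\in K_{2j}(Q)$. This holds for $j=0$.

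Suppose it holds for some $j<k$. The answers already given determine $v_{j+1}$. Choose an orthogonal $R$ which is the identity on $K_{2j+1}(Q)$ and satisfies $v_{j+1}\in RK_{2j+2}(Q)$. The matrix $RQR^T$ agrees with $Q$ on $K_{2j}(Q)$, so it gives the same earlier answers. Its Krylov spaces are $RK_m(Q)$, which proves the claim for $j+1$.

Take the matrix obtained at $j=k$ and call it $Q$ again. Each $b-Qv_j$ is of the form $p(Q)b$ in (5.1). Since $\pi/40>1/13$,

$$\|Qv_j-b\|\ge e^{-2k\gamma}\ge\exp(-8k\,e^{-\vartheta/13}),\qquad0\le j\le k. \tag{5.3}$$

*The map.* Choose a smooth $\chi:[0,\infty)\to[0,1]$ which equals one near zero, vanishes on $[1,\infty)$, and satisfies $|r\chi'(r)|\le a/30$. A sufficiently slowly varying function of $\ln r$ has these properties. Let $V$ be the set of distinct points among $v_0,\dots,v_k$, and choose $\varrho>0$ so that the closed balls of radius $\varrho$ about them are disjoint. Define

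$$g(u)=Qu-b+\sum_{v\in V}\chi\big(\|u-v\|/\varrho\big)(I-Q)(u-v).$$

This map is $C^\infty$, with $g(v)=Qv-b$ and $g'(v)=I$ for $v\in V$. The method applied to $g$ therefore generates $v_0,\dots,v_k$, and (5.3) proves (ii).

Each $g'(u)$ lies within $\sqrt5\,a/30<a/12$ of the segment from $I$ to $Q$. The set of matrices within $a/12$ of this segment is convex. By (5.2), its members have smallest singular value at least $a/3-a/12=\mu$. Its diameter is at most $\sqrt5+a/6<5/2=\vartheta\mu$. This proves (i).

Finally, (2.1) gives $\|g(u)-g(v)\|\ge\mu\|u-v\|$. Thus $g$ is an injective local diffeomorphism with closed image, and so a diffeomorphism of $\mathbb R^n$. Its Jacobian is Lipschitz, being smooth and constant outside a compact set. □

On the same maps, Theorem 3.2 gives an expected cost of $O(\vartheta^2+\vartheta^4\ell)$. We have not determined the best constant in the deterministic exponent, or the best power of $\vartheta$ for randomized methods.
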